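# Mechanisms That Find the Winner Faster than a Knockout

Claude

*Autonomous unpublished manuscript*

## Abstract

A knockout tournament finds the best of $n$ players in $\lceil\log_2 n\rceil$ rounds, and when nobody may compete twice in a round, no deterministic mechanism is faster. We show that randomization breaks this barrier. If the better player always wins, then $0.98\log_2 n$ expected rounds suffice for large $n$, even when the answer must always be correct. In fact, the problem has a sharp threshold at $c^*\log_2 n$ rounds, for a constant $0.49<c^*<0.98$. For noisy competitions, in which the better player wins with a fixed probability, we characterize the optimal leading constant as a capacity. At every noise level, it improves by a constant factor on anything achievable without transitivity. We also determine the optimal number of noisy competitions per player up to a factor $1+o(1)$. It is at most a quarter of the number needed without transitivity.

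**Keywords:** Tournament design; dueling bandits; parallel rounds; noisy comparisons

## 1. Introduction

The organizer of a large tournament wants to crown the best player quickly. Many competitions can be held at once, but a player can only be in one of them, so each round is a set of disjoint pairs. The usual solution is the *knockout*, which takes $\lceil\log n\rceil$ rounds for $n$ players (logarithms are in base two). This looks impossible to improve, because a round of competitions among the remaining contenders removes at most half of them.

Most work on selecting a winner by comparisons counts their total number or the regret (Yue et al., 2012; Falahatgar et al., 2017; Zhu et al., 2024). Lin and Lu (2018) proposed two other measures for dueling bandits. One is the number of parallel rounds. The other is the largest number of competitions played by one player, which we call the *load*. For winning probabilities that are linear in hidden strengths with gap $\Delta$, they bounded both by $O(\Delta^{-2}\log(n/(\Delta\delta)))$, where $\delta$ is the error probability. For a fixed level of noise, playoff systems with $O(\log n)$ rounds go back to Feige et al. (1994); see also Adler et al. (1994).

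Without noise, Afshani et al. (2019) showed that every deterministic mechanism has load at least $\lceil\log n\rceil$, so the knockout is optimal among such mechanisms. They also showed that randomization reduces the expected load to $\Theta(\log n/\log\log n)$. Their method makes many players wait for the same opponent and does not save rounds. The fast algorithms in the parallel comparison model of Valiant (1975) do not apply either, since they use one player many times in a round. To our knowledge, it was not known whether any mechanism needs fewer rounds than the knockout.

We study this question in the standard noisy comparison model. The players have an unknown total order, and the better player wins each competition independently with probability $(1+\Delta)/2$.

Our first result is that the knockout is not optimal. The reason is that *competitions between players who have already lost carry information about the players who beat them*. If the contenders are repeatedly regrouped according to this information, then the small gains add up. In Section 2, we show that the optimal number of rounds for vanishing error is asymptotically $(\log n)/C(\Delta)$, for a quantity $C(\Delta)$ that we call the capacity. In the noiseless case, we prove $1.0204<C(1)<2.018$. The upper bound on $C(1)$ gives an $\Omega(\log n)$ lower bound on the number of rounds, which no argument about load alone can give.

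Our second result, in Section 3, is that without noise, certainty costs no more than a constant chance of success. There is a mechanism with about $(\log n)/C(1)$ rounds in which everyone but the winner actually loses a competition. With any constant fraction fewer rounds, the success probability tends to zero.

Our last two results concern noise. Let $H$ be the binary entropy function, and let
$$I(\Delta)=1-H\Big(\frac{1+\Delta}{2}\Big),\qquad D(\Delta)=\Delta\log\frac{1+\Delta}{1-\Delta}.$$
A mechanism that relies only on the advantage of the best player needs both rounds and load of about $(\log n)/I(\Delta)$. In Section 4, we show that $C(\Delta)\ge(1+c)I(\Delta)$ for an absolute constant $c>0$. In Section 5, we show that the optimal load is $(1+o(1))(\log n)/D(\Delta)$, where $D(\Delta)\ge 4I(\Delta)$.

Several of our tools have earlier sources. Grouping players by their records is the idea of the Swiss system, and our counting of records resembles that in coding with feedback (Berlekamp, 1964). Filtering against strong sampled opponents is used by Afshani et al. (2019), and Section 5 uses sequential tests in the manner of Wald (1945). The quantities $I$ and $D$ also govern the total number of comparisons in noisy sorting and selection (Gu and Xu, 2023; Zhu et al., 2024). A precedent in spirit is the result of Cook et al. (1986) that an exclusive-write PRAM can compute OR in fewer than $\log n$ steps, although their method is unrelated to ours.

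All our results are asymptotic, and the saving in rounds appears only for very large $n$. We do not determine the numerical value of $C(\Delta)$.

## 2. Round-Efficient Winner Selection

In this section, we characterize the number of rounds needed to select the best player. The parameter $\Delta\in(0,1]$ is fixed and known. A mechanism adaptively chooses disjoint pairs in each round, possibly at random, and finally outputs a player. Its *success probability* is the probability that this player is the best, for the worst order. Bounds on rounds and load hold in every execution unless we say otherwise.

Since a mechanism can begin by shuffling the players, we may assume that the order is uniformly random. We generate it by giving each player $i$ an independent hidden *value* $x_i$, uniform in $[0,1]$, with smaller values being better. As far as outcomes are concerned, conditioning on $i$ being the best is the same as setting $x_i=0$.

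Our building block is a *heat*. This is a procedure that shuffles some fixed number $M$ of players, runs a bounded number of rounds, and gives each player a *label* from a finite set. A label may depend on all outcomes in the heat. Let $P$ be the distribution of the label of the best of the $M$ players, and let $Q$ be that of a uniformly random one. Because of the shuffle, $P$ and $Q$ do not depend on which players take part. The *information* of the heat is
$$V=\mathrm{KL}(P\|Q)=\sum_\ell P(\ell)\log\frac{P(\ell)}{Q(\ell)}.$$
We define the *capacity* and its analogue for load by
$$C(\Delta)=\sup_{\text{heats}}\frac{\text{information}}{\text{number of rounds}},\qquad C_{\rm load}(\Delta)=\sup_{\text{heats}}\frac{\text{information}}{\text{load}}.$$
A single competition, labeled by its result, shows that both are at least $I(\Delta)$.

Any heat with $V>0$ can be turned into a mechanism for $n$ players. Given $\epsilon,\delta\in(0,1)$, let $V'=V/(1+\epsilon/2)$ and $J=\lceil(\log n)/V'\rceil$, and let $a$ be a large constant. The *type* of a player is the multiset of labels she has received. Her *score* is the sum of $\log(P(\ell)/Q(\ell))$ over these labels. Initially all players are active, and stage $j=1,\dots,J$ has three steps:

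1. Split the active players of each type into groups of size $M$. The fewer than $M$ players left over in each type become inactive and go directly to the final.
2. Run the heat in all groups in parallel, and update the types and scores.
3. Eliminate every active player whose score is below $jV'-a$.

If more than $3\cdot2^a/\delta$ players are still active at the end, the mechanism gives up. Otherwise they join the final. The final is a knockout in which each match is decided by the majority of a series of competitions.

We prove the following guarantee in Subsection 2.1. Here *cost* may mean either the number of rounds or the load.

**Lemma 1** *If the heat has cost $t$, then the mechanism has success probability at least $1-\delta$ and cost at most $(1+\epsilon)(t/V)\log n+O(1)$. It uses $O(n)$ competitions in expectation. The hidden constants depend on $\Delta,\epsilon,\delta$ and the heat.*

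Conversely, a mechanism on $n$ players with success probability $s$ is itself a heat, with labels "output" and "not output". Since $Q(\text{output})=1/n$, its information is at least
$$s\log n-1. \tag{1}$$
We will see that $C(\Delta)$ is finite, and that $C_{\rm load}(\Delta)$ is finite for $\Delta<1$. Applying Lemma 1 to a nearly optimal heat therefore gives the following.

**Theorem 2** *For any fixed $\epsilon,\delta\in(0,1)$, the best player can be found with probability at least $1-\delta$ in*
$$(1+\epsilon)\frac{\log n}{C(\Delta)}+O(1)$$
*rounds, with $O(n)$ competitions in expectation. Every mechanism with success probability at least $1-\delta$ needs at least $((1-\delta)\log n-1)/C(\Delta)$ rounds. For $\Delta<1$, the same statements hold for load, with $C_{\rm load}$ in place of $C$.*

If the knockout were optimal, we would have $C(1)=1$. This is not the case.

**Theorem 3** *We have*
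$$\frac{17-3\log3}{12}\ \le\ C(1)\ \le\ 3\log\frac{51}{32},$$
*and hence $0.49<1/C(1)<0.98$. Moreover, $C(\Delta)\le C(1)$ for every $\Delta$.*

For the lower bound, we use the following two-round heat on eight players.

1. The players form pairs $1,2,3,4$, and each pair competes. Pairs $1,2$ form one *side* and pairs $3,4$ form the other.
2. The two winners on each side compete. At the same time, there are two consolation games, one between the losers of pairs $1$ and $4$, and one between the losers of pairs $2$ and $3$.

Each side now has one undefeated player. Her label is the number of consolation games won by her side. The other six players are labeled "out".

By symmetry, suppose that the best player is in pair $1$. Her partner loses the consolation game exactly when this partner is worse than both members of pair $4$, which has probability $1/3$. The other consolation game is fair by symmetry. It is independent of the first, as it depends on the relative order of four different players. Thus
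$$P(2)=\tfrac13,\qquad P(1)=\tfrac12,\qquad P(0)=\tfrac16 .$$
The labels of the two undefeated players add up to $2$. So the expected numbers of players with labels $2,1,0$ are $\frac12,1,\frac12$, which gives $Q(2)=Q(0)=\frac1{16}$ and $Q(1)=\frac18$. Therefore
$$V=\frac13\log\frac{16}3+\frac12\log4+\frac16\log\frac83=\frac{17-3\log 3}{6}=2.04085\ldots,$$
and dividing by the two rounds gives the lower bound.

The inequality $C(\Delta)\le C(1)$ holds because a noiseless heat can simulate noise. The upper bound on $C(1)$ is the next lemma, which we prove in Subsection 2.2.

**Lemma 4** *When $\Delta=1$, every heat with $t$ rounds has information at most $3t\log(51/32)$.*

### 2.1. Proof of Lemma 1

Whenever the best player enters a heat, her label has distribution $P$, whatever happened before. So while she is active, her score follows a random walk with independent bounded steps of mean $V>V'$. By the strong law of large numbers, we can choose $a$ so that, with probability at least $1-\delta/3$, this walk is at least $jV'-a$ at every time $j$. In that case she is never eliminated.

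Next we count the active players. Let $N_j(w)$ be the number of players who complete $j$ heats with type $w$. Let $P_j(w)$ and $Q_j(w)$ be the probabilities that $j$ independent draws from $P$ and from $Q$, respectively, form the multiset $w$. Given the past, each group produces $MQ(\ell)$ players with label $\ell$ in expectation. By induction,
$$\mathrm E[N_j(w)]\le nQ_j(w).$$
This uses only linearity of expectation, and no independence between different players.

A type with score at least $jV'-a$ satisfies $Q_j(w)\le2^{a-jV'}P_j(w)$. Summing over such types, the expected number of active players after stage $j$ is at most $n2^{a-jV'}$. The stages therefore use $O(n)$ competitions in expectation. By Markov's inequality, the mechanism gives up with probability at most $\delta/3$.

If there are $b$ labels, there are at most $(J+1)^b$ types in each stage. So the final has $(\log n)^{O(1)}$ players, and series of length $O(\log\log n)$ make all its matches correct with probability at least $1-\delta/3$. The total cost is $tJ+O((\log\log n)^2)$, which proves the lemma.

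### 2.2. Proof of Lemma 4

For the analysis, we reveal the value of each player when she first loses. Let $U_r$ be the set of undefeated players after round $r$. For $i\in U_r$, let her *bound* $u_i$ be the smallest value among the players she has beaten, with $u_i=1$ if there are none.

No two players in $U_r$ have met. Thus the history, including the revealed values, constrains their values only by $x_i<u_i$. Given the history, these values are therefore independent, and $x_i$ is uniform in $[0,u_i]$. Define
$$\Phi_r=\mathrm E\sum_{i\in U_r}u_i^{-4/3},\qquad\text{so that }\Phi_0=M.$$

We first bound the supply of strong defeated players. For a uniformly random player $v$ and almost every $y$,
$$\Pr[v\in U_r\mid x_v=y]=\frac1M\,\mathrm E\sum_{i\in U_r}\frac{\mathbf 1[y<u_i]}{u_i}. \tag{2}$$
The left side tends to $1$ as $y\to0$, so $\mathrm E\sum_{i\in U_r}1/u_i=M$ by monotone convergence. Subtracting (2) from $1$ gives
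$$\Pr[v\notin U_r\mid x_v=y]=\frac1M\,\mathrm E\sum_{i\in U_r}\frac{\mathbf 1[u_i\le y]}{u_i}.$$
Multiplying by $My^{-4/3}$ and integrating over $y$, we obtain
$$\mathrm E\sum_{j\notin U_r}x_j^{-4/3}\le3\Phi_r. \tag{3}$$

Now condition on the history and on the pairs of round $r+1$. Suppose that an undefeated player with bound $u$ meets an opponent of value $y$. She wins with probability $\min(u,y)/u$, and her bound then becomes $\min(u,y)$. So her expected contribution to the new sum is $\min(u,y)^{-1/3}/u$. There are three cases.

- She is idle, or she meets a defeated player with $y\ge u$. Then she contributes $u^{-4/3}$.
- She meets a defeated player with $y<u$. Let $z=(u/y)^{1/3}$. The convex function $z^4/32-z+3/2$ has minimum $0$, at $z=2$. So she contributes
$$zu^{-4/3}\le\tfrac32u^{-4/3}+\tfrac1{32}y^{-4/3}.$$
- Two undefeated players with bounds $u\le w$ meet. Let $\kappa=u/w$. Averaging over the opponent's value, their contributions are $(1+\kappa/2)u^{-4/3}$ and $(3\kappa/2)u^{-4/3}$. Since $\kappa^{4/3}\ge(4\kappa-1)/3$ by convexity, the sum is at most $\frac32(u^{-4/3}+w^{-4/3})$.

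Each defeated player competes at most once in the round. Hence, by (3),
$$\Phi_{r+1}\le\Big(\frac32+\frac3{32}\Big)\Phi_r=\frac{51}{32}\Phi_r .$$

It remains to relate $\Phi_t$ to the information. Let $U_t(\ell)$ be the set of undefeated players with label $\ell$. Restricting (2) to this label and letting $y\to0$ gives
$$P(\ell)=\frac1M\,\mathrm E\sum_{i\in U_t(\ell)}\frac1{u_i}.$$
Also, $Q(\ell)\ge\mathrm E|U_t(\ell)|/M$. By Hölder's inequality,
$$P(\ell)^{4/3}\le Q(\ell)^{1/3}\cdot\frac1M\,\mathrm E\sum_{i\in U_t(\ell)}u_i^{-4/3}.$$
Finally, by Jensen's inequality,
$$V\le3\log\sum_\ell P(\ell)\Big(\frac{P(\ell)}{Q(\ell)}\Big)^{1/3}\le3\log\frac{\Phi_t}M\le3t\log\frac{51}{32}.$$

## 3. Winner Selection without Error

The mechanism of Section 2 may eliminate a player who has never lost, and it may be wrong. In this section, we remove both defects when $\Delta=1$. Call a mechanism *conclusive* if, in every execution, each player other than the output loses at least one competition. Such a mechanism is always correct.

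**Theorem 5** *Let $\Delta=1$ and fix $\epsilon\in(0,1)$.*

*(a) For large $n$, there is a conclusive mechanism that uses at most $(1+\epsilon)(\log n)/C(1)$ rounds, both in expectation and with probability $1-o(1)$. In particular, $0.98\log n$ rounds suffice in both senses.*

*(b) Every mechanism with at most $(1-\epsilon)(\log n)/C(1)$ rounds has success probability $o(1)$.*

The idea is that an unreliable mechanism can still produce reliably strong opponents, which we call *pivots*. Once we have pivots at every level of strength, all other players can be tested against them in very few rounds. The next lemma supplies the pivots. We allow errors in it for use in Section 5.

**Lemma 6** *Suppose that $N$ delegates are selected from disjoint blocks of $m$ players, by independent runs of a mechanism with success probability at least $s$. The delegates play a knockout with a fixed bracket, in which an unpaired player is dropped. Each match independently goes to the better player with probability at least $1-\xi$. Then, for any integer $a\ge0$ and any $0<\theta\le1/m$, the $\lfloor N/2^{a+1}\rfloor$ losers of round $a+1$ have independent values, and each exceeds $\theta$ with probability at most*
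$$2\exp(-2^{a-1}sm\theta)+2a\xi .$$

We prove this in Subsection 3.1, and use it in Subsection 3.2 to prove the following.

**Lemma 7** *Let $\Delta=1$, and fix $s\in(0,1]$ and an integer $J\ge2$. Suppose that some $t$-round mechanism on $M=\lceil n^{1/J}\rceil$ players has success probability at least $s$. Then there is a conclusive mechanism on $n$ players that always ends within $Jt+O(\log n)$ rounds. With probability $1-o(1)$, it ends within $Jt+(4/J)\log n+O(1)$ rounds.*

For part (a) of the theorem, Theorem 2 provides $s=1/2$ and $t\le(1+\epsilon/3)(\log M)/C(1)+O(1)$. We apply Lemma 7 with $J\ge12C(1)/\epsilon$. The unlikely long executions add only $o(\log n)$ to the expectation.

For part (b), suppose that for some $s>0$ and infinitely many $M$, success probability $s$ is achieved in $(1-\epsilon)(\log M)/C(1)$ rounds. Apply Lemma 7 with $n=M^J$ and $J>4C(1)/\epsilon$, and stop the mechanism after
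$$\Big(\frac{1-\epsilon}{C(1)}+\frac4J\Big)\log n+O(1)$$
rounds. Its success probability is $1-o(1)$, which contradicts (1) and the definition of $C(1)$. This proves Theorem 5.

### 3.1. Proof of Lemma 6

Whether a delegate is the best of her block depends only on the relative order and on independent randomness. This event is therefore independent of the smallest value in the block. So a delegate has value at most $\theta$ with probability at least $s(1-(1-\theta)^m)\ge sm\theta/2$.

The winner of a sub-bracket of $2^a$ delegates can have value above $\theta$ only if all of them do, or if the best of them loses one of her $a$ matches. This has probability at most $\exp(-2^{a-1}sm\theta)+a\xi$. A loser of round $a+1$ is one of two such winners. Different losers of that round come from disjoint sub-brackets, so their values are independent.

### 3.2. Proof of Lemma 7

Let $K=2^J$, and let $L$ be the largest integer with $K^L\le n^{1-1/J}$. Note that $L\le(\log n)/J$. Choose a constant $B\ge1$ with $2\exp(-Bs^J/2)\le1/(16K)$. We split the players into two halves, and in each half we take disjoint groups $0,\dots,J-1$ of size $N=\lfloor n/(2J)\rfloor$. The mechanism has four steps.

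1. Divide group $j$ into blocks of $M^j$ players. In each block, select a delegate by applying the given mechanism along an $M$-ary tree of depth $j$. This finds the best of the block with probability at least $s^J$.
2. The delegates of each group play $\lceil\log(2BM)\rceil+1$ rounds of a knockout. For $i=1,\dots,L$, let $j$ be largest with $M^j\le K^i$, and let $a$ be smallest with $2^aM^j\ge BK^i$. In each half, *rung* $i$ is the set of losers of round $a+1$ in group $j$. Its members are the pivots.
3. Let $\lambda_i=N/(8BK^{i+1})$. Divide the whole first half into $O(1)$ batches, fixed in advance, of size at most $\lambda_0/4$. In round $b+i-1$ of this step, the remaining members of batch $b$ meet distinct pivots from rung $i$ of the second half. Batch members who lose are removed. If there are too few pivots, the excess members advance without competing. Then repeat with the halves exchanged.
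4. All remaining batch members play a knockout, with byes as needed, and its winner is output.

This mechanism is conclusive, since a player is removed only after a loss.

In Step 2 we have $j<J$, $2^a<2BM$ and $BK^i\le2^aM^j<2BK^i$. So different $i$ give different pairs $(j,a)$, and the rungs are disjoint. Each rung meets at most one batch per round, so Step 3 is a valid schedule. For large $n$, the size $r_i$ of rung $i$ satisfies
$$\lambda_{i-1}\le r_i\le4K\lambda_i .$$

Call a pivot in rung $i$ *bad* if her value exceeds $K^{-i}$. By Lemma 6, the rung has at most $r_i/(16K)\le\lambda_i/4$ bad pivots in expectation. A batch also has at most $\lambda_i/4$ members of value at most $K^{-i}$ in expectation. Both counts are sums of independent indicators, and $\lambda_i=\Omega(n^{1/J})$. By Chernoff's bound and a union bound, with probability $1-o(1)$ all these counts are at most $\lambda_i/2$.

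Assume that this happens. A batch member who wins at rung $i$ either has value at most $K^{-i}$ or has met a bad pivot. By induction on $i$, there are always enough pivots, and at most $\lambda_i$ members of each batch pass rung $i$. So only $O(\lambda_L)=O(n^{1/J})$ players reach Step 4.

The four steps then take at most $Jt$, $(\log n)/J+O(1)$, $2L+O(1)$ and $(\log n)/J+O(1)$ rounds, respectively. In other executions only Step 4 can be longer, and it takes at most $\lceil\log n\rceil$ rounds. This proves the lemma.

## 4. Noisy Competitions

In this section, we show that the gain persists under noise, however close the competitions are to fair.

We first identify the barrier that replaces $\log n$. Suppose that one randomly chosen player beats everyone else with probability $(1+\Delta)/2$, while all other competitions are fair. This is an instance of the linear model of Lin and Lu (2018). For a mechanism with load $t$, the divergence from the experiment in which all competitions are fair is at most $tI(\Delta)$. In the latter experiment, the chosen player is output with probability $1/n$. As in (1), success probability $s$ therefore requires
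$$t\ge\frac{s\log n-1}{I(\Delta)}.$$
The rate $I(\Delta)$ is attained by the mechanism of Lemma 1 with a single competition as the heat, whose analysis needs no order among the other players. With such an order, we can do better.

**Theorem 8** *There is an absolute constant $c>0$ such that $C(\Delta)\ge(1+c)I(\Delta)$ for every $\Delta\in(0,1]$.*

We use a version of the Swiss system in which opponents are exactly independent. The *record* of a player is her sequence of results, with $+1$ for a win and $-1$ for a loss. The schedule $\mathcal S_0$ has one player and no rounds. If $\mathcal S_{r-1}$ has $M$ players, then $\mathcal S_r$ is defined as follows.

1. Run $2^M$ independent copies of $\mathcal S_{r-1}$, indexed by the vertices of the cube $\{0,1\}^M$.
2. In each copy, number the players $1,\dots,M$ in lexicographic order of their records, breaking ties at random.
3. In round $r$, player $k$ of each copy meets player $k$ of the neighboring copy in direction $k$.

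By induction, opponents always have equal records, and each record of length $r$ is held by exactly a $2^{-r}$ fraction of the players. Let $f_h$ and $F_h$ be the density and the distribution function of the value of a random holder of record $h$.

In round $r$, the players of one copy meet opponents from pairwise different copies. So, given everything in that copy, these opponents have independent values, with density $f_h$ for a player with record $h$. In particular, $f_\emptyset=1$ and
$$f_{(h,e)}(x)=f_h(x)\big(1+e\Delta(1-2F_h(x))\big). \tag{4}$$

Our heat is $\mathcal S_{2m}$, for an integer $m\ge1$. Consider a player $v$ with record $h=(e_1,\dots,e_{2m})$. For $i\le m$, let $O_i$ be her opponent in round $i$, and let $Z_i$ be the sum of the results of $O_i$ in rounds $m+1,\dots,2m$. The label of $v$ is $(h,S)$, where
$$S=\sum_{i=1}^m e_iZ_i .$$
Under $Q$ the record is uniform, and under $P$ its entries are independent with mean $\Delta$. Let $P_h$ and $Q_h$ be the conditional distributions of $S$. The chain rule gives
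$$V=2mI(\Delta)+\Gamma,\qquad\text{where }\ \Gamma=\mathrm E_{h\sim P}\,\mathrm{KL}(P_h\|Q_h). \tag{5}$$

To bound $\Gamma$, we compare the means of $P_h$ and $Q_h$. Write $h_i=(e_1,\dots,e_{i-1})$, and let $h_i'=(h_i,-e_i)$ be the record of $O_i$ after round $i$. From then on, $O_i$ is in the same copy as $v$, so the later opponents of $v$ and of the $O_i$ are independent as described above. Thus, given $x_v=x$ and $h$, the variables $Z_i$ are independent, and the value of $O_i$ has density
$$f_{h_i}(y)\,\frac{1+e_i\Delta\operatorname{sgn}(y-x)}{w_i(x)},\qquad\text{where }\ w_i(x)=1+e_i\Delta(1-2F_{h_i}(x)).$$
For $x=0$, this density is just $f_{h_i}$.

Let $\Delta mG_i(y)$ be the mean of $Z_i$ when $O_i$ has value $y$ and record $h_i'$, so that $|G_i|\le1$. Let $\kappa_i(x)$ be the covariance of $\operatorname{sgn}(y-x)$ and $G_i(y)$ when $y$ has density $f_{h_i}$, so that $|\kappa_i|\le1$. Then
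$$\mathrm E[S\mid x,h]-\mathrm E[S\mid 0,h]=\Delta^2m\sum_{i=1}^m\frac{\kappa_i(x)}{w_i(x)}. \tag{6}$$
Hence the mean of $Q_h$ minus the mean of $P_h$ is
$$d(h)=\Delta^2m\sum_{i=1}^m\int_0^1f_h(x)\frac{\kappa_i(x)}{w_i(x)}\,dx. \tag{7}$$
From this we derive the following estimate in Subsection 4.1.

**Lemma 9** *There is an absolute constant $\tau\in(0,1/4]$ such that, if $\Delta^2\le\tau$ and $m=\lfloor\tau/\Delta^2\rfloor$, then $\Gamma\ge(\Delta^2m)^2/512$.*

When $\Delta^2\le\tau$, we have $\Delta^2m\ge\tau/2$. Since $I(\Delta)\le\Delta^2$, the lemma gives $\Gamma/(2mI(\Delta))\ge\tau/2048$.

When $\Delta^2>\tau$, take $m=1$ and consider $h=(1,1)$, which has probability at least $1/4$ under $P$. By (4) and (7),
$$\frac{d(h)}{\Delta^2}=\int_0^1\big(1+\Delta(1-2F_{(1)}(x))\big)\,\kappa_1(x)\,dx .$$
Here $G_1=1-2F_{(-1)}$ is strictly decreasing, so $\kappa_1(x)<0$ for $0<x<1$. The integral is thus negative and continuous in $\Delta$, and so it is bounded away from zero on $[\sqrt\tau,1]$. As $S=\pm1$, Pinsker's inequality bounds $\Gamma$ below by an absolute positive constant, while $2I(\Delta)\le2$.

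In both cases, Theorem 8 follows from (5).

### 4.1. Proof of Lemma 9

All hidden constants in this proof are absolute. Note that $\Delta\le\sqrt\tau\le1/2$.

Let $h$ be a uniformly random record of any length at most $2m$. By (4), for every $x$ we have $\mathrm E f_h(x)=1$ and $\mathrm Ef_h(x)^2\le(1+\Delta^2)^{2m}\le e^{2\tau}$. Hence
$$\mathrm E|f_h(x)-1|=O(\sqrt\tau)\qquad\text{and}\qquad\mathrm E\|f_h-1\|_1=O(\sqrt\tau). \tag{8}$$

Next we show that $G_i(y)$ is close to $1-2y$ on average. A player with value $y$ and record $g$ has expected next result $\Delta(1-2F_g(y))$, and $|F_g(y)-y|\le\|f_g-1\|_1$. If $h_i'$ is uniform and $y$ has density $f_{h_i'}$, then the player is distributed as a uniformly random one, so all her later records are uniform. Also, $f_{h_i}\le2f_{h_i'}$ by (4). Therefore, for uniform $h$,
$$\mathrm E\int_0^1|G_i(y)-(1-2y)|\,f_{h_i}(y)\,dy=O(\sqrt\tau). \tag{9}$$

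In each integral in (7), we now successively replace $w_i$ by $1$, $f_h$ by $1$, $G_i(y)$ by $1-2y$, and $f_{h_i}$ by $1$. For uniform $h$, each replacement changes the expectation by $O(\sqrt\tau)$. This follows from $|w_i-1|\le\Delta$, (8), (9) and (8), respectively. For uniform $y$, the covariance of $\operatorname{sgn}(y-x)$ and $1-2y$ is $-2x(1-x)$, whose integral is $-1/3$. So the mean of $d(h)$ for uniform $h$ is
$$\Delta^2m^2\big(-\tfrac13+O(\sqrt\tau)\big).$$

Under $P$, the record has density $f_h(0)$ with respect to the uniform distribution. By (8), the two distributions have total variation distance $O(\sqrt\tau)$. Since $|d(h)|\le2\Delta^2m^2$ for every $h$, a sufficiently small $\tau$ gives
$$\mathrm E_{h\sim P}\,d(h)\le-\Delta^2m^2/4. \tag{10}$$

Finally, $Z_i$ is a sum of $m$ signs, each with conditional mean at most $\Delta$ in absolute value. Thus $\mathrm E[Z_i^2\mid x,h]\le2m+2\Delta^2m^2\le4m$, and $S$ has variance at most $4m^2$ given $x$ and $h$. The shift in (6) is at most $2\Delta^2m^2\le2m$ in absolute value. So $T=S-\mathrm E[S\mid0,h]$ has second moment at most $8m^2$ under both $P_h$ and $Q_h$. By the Cauchy–Schwarz inequality, with sums over the values of $S$,
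$$d(h)^2\le\sum T^2\big(\sqrt{P_h}+\sqrt{Q_h}\big)^2\cdot\sum\big(\sqrt{P_h}-\sqrt{Q_h}\big)^2\le32m^2\,\mathrm{KL}(P_h\|Q_h).$$
The last step uses the standard bound of the squared Hellinger distance by the divergence. Averaging over $h\sim P$ and applying Jensen's inequality and (10) proves the lemma.

## 5. Load-Efficient Winner Selection

We now turn to the load, with no limit on the number of rounds. Here the optimal constant has a closed form.

**Theorem 10** *Fix $\Delta,\delta\in(0,1)$. The smallest load of a mechanism with success probability at least $1-\delta$ is*
$$(1+o(1))\frac{\log n}{D(\Delta)}.$$

The coefficient of $\Delta^{2k}$ in the power series of $D$ is $4k$ times that in the series of $I$. So this load is asymptotically at most a quarter of the barrier in Section 4. Moreover, $D(\Delta)>2.1>C(\Delta)$ for $3/4\le\Delta<1$, so in this range the optimal load is smaller than the optimal number of rounds by a constant factor.

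Write $D=D(\Delta)$. For the lower bound, consider a procedure with load $t$ and an independent uniformly random player $v$. We compare the ordinary experiment with a modified one, in which $v$ beats everyone with probability $(1+\Delta)/2$. Given all values and random choices, the log-likelihood ratio has one term for each competition between $v$ and a player of smaller value. In the modified experiment, these terms are successive independent draws of a bounded variable with mean $D$, and there are at most $t$ of them. By the data processing inequality,
$$C_{\rm load}(\Delta)\le D.$$

Furthermore, if $t\le(1-\epsilon)(\log n)/D$, then the log-likelihood ratio is at most $(1-\epsilon/2)\log n$ with probability $1-o(1)$ in the modified experiment. The ordinary experiment outputs $v$ with probability $1/n$. So the success probability is at most $n^{-\epsilon/2}+o(1)$, which proves the lower bound.

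For the upper bound, we show that any rate below $D$ can be used to achieve a better one. The following lemma is proved in Subsection 5.1.

**Lemma 11** *Let $R=C_{\rm load}(\Delta)$ and fix $0<\epsilon<\min\{1/2,1/(2D)\}$. There is a mechanism with success probability at least $1-2\epsilon-o(1)$ and load at most*
$$(1+\epsilon)^2\Big(\frac1{2D}+\frac1{2R}\Big)\log n+O(1).$$

Applying (1) to this mechanism, and letting first $n\to\infty$ and then $\epsilon\to0$, we get
$$\frac1R\le\frac1{2D}+\frac1{2R}.$$
Hence $R\ge D$, and so $C_{\rm load}(\Delta)=D$. The upper bound in Theorem 10 now follows from Theorem 2.

### 5.1. Proof of Lemma 11

Let $p=(1-\Delta)/2$ and $\sigma=(p/(1-p))^{1/(1+\epsilon)}$. Choose a small constant $\beta>0$ with
$$\rho:=\frac{p+\beta}{1-p-\beta}<\sigma .$$
Let $Z=\lfloor(\log n)/(2\log(1/\sigma))\rfloor$. Then $\sigma^Z=\Theta(n^{-1/2})$ and $Z/\Delta\le(1+\epsilon)(\log n)/(2D)$. Let $g=\lceil\sqrt{\log n}\rceil$, and choose an integer $k=O(\log\log n)$ with $Z(p/(1-p))^k=o(1)$. Let $b$ be a constant integer with $2\exp(-2^{b-2})\le\beta/4$. The mechanism has three steps.

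1. Set aside $g$ groups of $\lfloor\epsilon n/g\rfloor$ players, who will serve only as opponents. For each $j\ge0$ with $jg\le\lceil(\log n)/2\rceil$, divide group $j$ into blocks of size $2^{jg}$. Select a delegate from each block by Theorem 2, with success probability at least $1/2$. The delegates of each group play $g+b$ knockout rounds, where each match is a series of $O(\log\log n)$ competitions with error at most $1/\log n$. For $0\le i\le\lceil(\log n)/2\rceil$, *rung* $i$ consists of the losers of round $i-jg+b+1$ in group $j=\lfloor i/g\rfloor$.
2. Every player not set aside is a *climber*, and attempts gates $z=1,\dots,Z$ in order. At gate $z$, she meets pivots drawn uniformly, with replacement, from rung $\lceil\log\sigma^{-z}\rceil$. She passes when her wins minus losses at this gate reach $1$, and is eliminated if they reach $-k$. She is also eliminated if she has not passed all gates after $\lfloor(1+\epsilon)Z/\Delta\rfloor$ competitions.
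3. Apply Theorem 2, with error $\epsilon$, to the climbers who passed all gates.

The rungs are disjoint, and rung $i$ has $\Omega(n2^{-i}/g)$ pivots. By Lemma 6, for large $n$ each of them independently has value above $2^{-i}$ with probability at most $\beta/2$. By Chernoff's bound, with probability $1-o(1)$ such pivots form at most a $\beta$ fraction of every rung. Call the rungs *good* in this case.

The best player is a climber with probability at least $1-\epsilon$. She then wins each competition with probability $1-p$. So she falls to $-k$ at some gate with probability at most $Z(p/(1-p))^k=o(1)$. By the law of large numbers, her wins minus losses reach $Z$ within the allowed number of competitions with probability $1-o(1)$.

To count the competitions in Step 2, condition on good rungs and on the values of the pivots. The climbers are then independent. A climber with value above $\sigma^z$ wins each competition at gate $z$ with probability at most $p+\beta$. By the gambler's ruin formula, she passes that gate with probability at most $\rho$. Splitting according to the interval $(\sigma^l,\sigma^{l-1}]$ that contains her value, a climber passes the first $z$ gates with probability at most
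$$\sigma^z+\sum_{l=1}^z\sigma^{l-1}\rho^{z-l+1}=O(\sigma^z).$$
In particular, with probability $1-o(1)$, only $O(\sqrt n)$ climbers reach Step 3.

A walk with steps $\pm1$ and any fixed bias leaves an interval of length $k+1$ within $(k+1)^2$ steps in expectation. Each rung serves $O(1)$ gates, so rung $i$ takes part in $O(n2^{-i}k^2)$ competitions in expectation. This bound is $\Omega(\sqrt n)$, and each climber contributes $O(\log n)$. By Chernoff's bound, with probability $1-o(1)$ the same bound holds for all rungs, with a larger constant.

We may read the pivots used in rung $i$ from one sequence of independent uniform draws. Among the first $O(n2^{-i}k^2)$ draws, a given pivot appears a binomial number of times with mean $\mu=O(gk^2)=(\log n)^{1/2+o(1)}$. This number exceeds $\epsilon\log n$ with probability at most
$$\Big(\frac{e\mu}{\epsilon\log n}\Big)^{\epsilon\log n}=n^{-\omega(1)}.$$
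So we can let the mechanism give up if a pivot would be used more than $\epsilon\log n$ times in Step 2, or if the $O(\sqrt n)$ bound for Step 3 fails. The success probability is still at least $1-2\epsilon-o(1)$.

It remains to add up the loads. A climber has load at most
$$(1+\epsilon)\frac Z\Delta+(1+\epsilon)\frac{\log n}{2R}+O(1),$$
which is within the claimed bound. Every block in Step 1 has size at most $2\sqrt n$, so a player who was set aside has load at most
$$(1+\epsilon)\frac{\log n}{2R}+O(g\log\log n)+\epsilon\log n .$$
This is also within the bound, because $\epsilon<1/(2D)$. This proves the lemma.
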